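# A Dichotomy for the Open Mapping Theorem for Multifunctions on Webbed and Related Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which locally convex spaces every closed, uniformly almost open multifunction is uniformly open. We assume a countability condition (W) which all webbed spaces satisfy. Among quasibarrelled spaces with (W), the property holds exactly for Fréchet spaces and for strong duals of Fréchet–Montel spaces. On every other space of this class it already fails for multifunctions into the real line and for continuous homomorphisms onto abelian groups, and some quotient by a closed subgroup is not sequentially complete. For separable or countably tight spaces with (W) we give a characterization which needs no barrelledness.

**Mathematics Subject Classification (2020):** 54C60, 46A30, 54E15, 22A05.

**Key words:** Almost open multifunctions, B-complete groups, Hausdorff uniformity, series of sets, supercomplete spaces, uniform openness, webbed spaces.

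Open mapping theorems are usually proved in two steps: one solves an equation approximately, and then one passes to an exact solution. Chou and Penot [3] sought an entirely topological form of the second step, and obtained one from convergent series of sets and convergent products of relations. Their work leads to a basic question: on which spaces is that step valid at all?

It is valid on complete metric spaces [13, Lemma 6.36]. Work of Kelley [14], Isbell [10], Levin and Raikov [16] and Dektjarev [5] connects it with completeness of the hyperspace of closed sets, but this does not tell which spaces of analysis qualify. The linear version of the question leads to the spaces of Pták [18]. These include the strong duals of all reflexive Fréchet spaces, but not the spaces of distributions or of test functions [8, 20].

We answer the nonlinear question for quasibarrelled spaces satisfying a condition (W). This condition holds in webbed spaces, in spaces with a countable network and in spaces with an $\mathbb N^{\mathbb N}$-base. In this class only Fréchet spaces and strong duals of Fréchet–Montel spaces qualify, even if one tests only real-valued multifunctions or only additive homomorphisms (Theorem 3.1). Theorem 4.1 keeps (W) and replaces quasibarrelledness by a weak tightness condition, satisfied by all separable spaces. In both theorems the conclusion is that exact solutions come either from a metric iteration or from compactness.

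The main contribution is the necessity part of these theorems; Section 1 is largely a reworking of known ideas. A similar alternative is known for a different question, namely which (LM)-spaces are sequential (Webb [21], Kąkol and Saxon [12]; see also [7]). The coupling of a product with a direct sum in Proposition 3.5 is modelled on Banaszczyk's pathological subgroups of $\mathbb R^{\mathbb N}\times\mathbb R^{(\mathbb N)}$ [1, §17]. Standard facts on locally convex spaces are taken from [15].

## 1. Shrinking Families of Sets and Uniform Openness

Throughout, $X$ is a real Hausdorff locally convex space and $\mathbb N=\{0,1,\dots\}$. A *disc* is a nonempty absolutely convex set, and $\mathcal N$ is the family of open discs of $X$. We write $\varphi$ for $\mathbb R^{(\mathbb N)}$ with its finest locally convex topology. We write $\mathcal H(X)$ for the set of nonempty closed subsets of $X$, with the Hausdorff uniformity. Its basic entourages are given by $A\subset B+U$, $B\subset A+U$, for $U\in\mathcal N$.

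Let $Y$ be a uniform space. A multifunction $F:X\rightrightarrows Y$ is identified with its graph. It is *uniformly almost open* if for each $U\in\mathcal N$ there is an entourage $V$ such that
$$V(y)\subset \operatorname{cl}F(x+U)\qquad\text{for all }(x,y)\in F .$$
It is *uniformly open* if this holds without the closure. It is *open* if $F(x+U)$ is a neighborhood of $y$ for all $(x,y)\in F$ and $U\in\mathcal N$. We say that $X$ has the *open mapping property* if every closed, uniformly almost open multifunction from $X$ into a uniform space is uniformly open.

A set $B$ is *$U$-small* if $B-B\subset U$. A nonempty family $\mathcal B$ of nonempty subsets of $X$ is *shrinking* if, for every $U\in\mathcal N$, each member contains a $U$-small member. A point is a *limit* of $\mathcal B$ if each of its neighborhoods contains a member. The following criterion is essentially known (cf. [5, 10, 16]); we prove it in the form needed here.

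**1.1. PROPOSITION.** *The following are equivalent:*

(i) *every shrinking family in $X$ has a limit;*

(ii) *$X$ has the open mapping property;*

(iii) *every closed, uniformly almost open multifunction from $X$ into a uniform space is open;*

(iv) *$\mathcal H(X)$ is complete.*

*Proof.* Under (i), the closure of each member $B$ of a shrinking family contains a limit, since the members contained in $B$ form a shrinking family.

(i)⇒(ii). Let $F$ be closed and uniformly almost open. Fix $y\in Y$ and let $\mathcal B$ consist of the sets $x+2U$ with $U\in\mathcal N$ and $y\in\operatorname{cl}F(x+U)$. Given such a set and $U'\in\mathcal N$ with $2U'\subset U$, let $V$ be a symmetric entourage associated with $U'$. There is $(x',y')\in F$ with $x'\in x+U$ and $y'\in V(y)$. Then $y\in\operatorname{cl}F(x'+U')$ and $x'+2U'\subset x+2U$. So $\mathcal B$ is shrinking, if it is nonempty. Every limit $z$ satisfies $(z,y)\in\operatorname{cl}F=F$. Hence
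$$\operatorname{cl}F(x+U)\subset F(x+3U)\qquad(x\in X,\ U\in\mathcal N), \tag{1}$$
which gives (ii). Clearly (ii) implies (iii).

(i)⇒(iv). Let $(A_i)$ be a Cauchy net, with $A_i\subset A_j+U$ for $i,j\ge i(U)$. Consider the sets $x+2U$ such that $x+U$ meets $A_i$ for all large $i$. They include those with $x\in A_i$, $i\ge i(U)$, and as above they form a shrinking family. Its set $A$ of limits is nonempty and closed. For $i\ge i(U)$ we have $A_i\subset A+3U$ and $A\subset A_i+2U$. Thus $A_i\to A$.

For the converses, let $\mathcal B$ be a shrinking family without a limit. For $W\in\mathcal N$ let $A_W$ be the closure of the union of its $W$-small members. These sets decrease with $W$, and
$$A_W\subset A_{W'}+2W\quad(W,W'\in\mathcal N),\qquad \bigcap_W A_W=\emptyset. \tag{2}$$
The last equality holds because $z+2W$ contains a member whenever $z\in A_W$. So $(A_W)$ is a Cauchy net without a limit, and (iv) fails.

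To see that (iii) fails, let $\mathcal P$ be the set of continuous seminorms. For $A\in\mathcal H(X)$ put $d_A(p,x)=\inf_{a\in A}p(x-a)$. Give $\mathbb R^{\mathcal P\times X}$ the complete uniformity defined by
$$\rho_p(y,y')=\sup_{x}|y(p,x)-y'(p,x)|\qquad(p\in\mathcal P).$$
Let $Y$ be the closure of the set of all $d_A$, and let
$$F=\{(x,y)\in X\times Y: y(p,x)=0\text{ for all }p\}.$$
This set is closed, since each $y(p,\cdot)$ is 1-Lipschitz for $p$. If $(x,y)\in F$ and $\rho_p(y,y')<1$, then $y'$ is a limit of functions $d_A$ such that $A$ meets $x+\{p<1\}$. So $F$ is uniformly almost open.

Suppose $F$ is open at $(0,d_{\{0\}})$. Then there is $U\in\mathcal N$ such that $F(X)$ contains every limit of functions $d_A$ with $A\subset U$. Passing to a subfamily and translating, we may assume that all members of $\mathcal B$ lie in $\frac12U$. By (2), the increasing net $(d_{A_W})$ is Cauchy, so it converges to some $y\in F(X)$. If $(z,y)\in F$, then $z\in A_W$ for all $W$, contradicting (2). □

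**1.2. DEFINITION.** The space $X$ has *property* (K) if it is the union of compact discs $K_n$, with $2K_n\subset K_{n+1}$, which satisfy the following condition. For every sequence $(V_n)$ in $\mathcal N$ there is $U\in\mathcal N$ such that $U\subset K_n+V_n$ for infinitely many $n$.

The dual of a Fréchet space $E$, with the topology of compact convergence, has (K). Indeed, take $K_n=2^nO_n^\circ$ for a decreasing base $(O_n)$ of neighborhoods of $0$ in $E$. The disc $\bigcap_n(K_n+V_n)$ has a relatively open trace on each $K_m$, so it is open by the Banach–Dieudonné theorem. In particular, strong duals of Fréchet–Montel spaces have (K).

**1.3. PROPOSITION.** *Fréchet spaces and spaces with* (K) *have the open mapping property.*

*Proof.* In a Fréchet space, a decreasing sequence of members of a shrinking family, with diameters tending to $0$, yields a limit.

For (K) we use a covering argument in the spirit of Corson [4]. Suppose a shrinking family has no limit, and define $A_W$ as above. By (2) and compactness there are $W_n,V_n\in\mathcal N$ with $(K_{n+1}+V_n)\cap A_{W_n}=\emptyset$. Take $U$ as in (K), a $U$-small member $B$, and $x\in B$. For some $n$ we have $x\in K_n$ and $U\subset K_n+V_n$, so $B\subset K_{n+1}+V_n$. But $B$ meets every $A_W$, a contradiction. □

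On these spaces the iteration of [3, Corollary 2.3] may be checked for one neighborhood at a time. No compatibility between the resulting sequences is needed.

**1.4. COROLLARY.** *Let $X$ have the open mapping property, let $(Y,d)$ be a metric space and let $F:X\rightrightarrows Y$ be closed. Suppose that for each $U\in\mathcal N$ there are positive numbers $r_n,t_n$, with $\sum r_n\le1$ and $t_n\to0$, having the following property. Whenever $(x,y)\in F$ and $d(y,v)<t_n$, there is $(x',y')\in F$ with $x'-x\in r_nU$ and $d(y',v)<t_{n+1}$. Then $F$ is uniformly open.*

*Proof.* If $(x,y)\in F$ and $d(y,v)<t_0$, iteration gives $v\in\operatorname{cl}F(x+U)$. So $F$ is uniformly almost open. □

Conversely, every uniformly almost open multifunction into a metric space admits such numbers: take $r_n=2^{-n-1}$ and $t_n$ small enough.

## 2. A Countability Condition

**2.1. DEFINITION.** The space $X$ satisfies (W) if there is a countable family $\mathcal C$ of subsets such that, for each $U\in\mathcal N$, the members of $\mathcal C$ absorbed by $U$ cover $X$.

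This is a form of the web-boundedness studied in [11]. It passes to subspaces and to coarser topologies. It clearly holds in countable unions of bounded sets and in spaces with a countable network.

**2.2. PROPOSITION.** *Condition* (W) *holds if $X$ is webbed. It also holds if $X$ has an $\mathbb N^{\mathbb N}$-base, that is, a base $(U_\alpha)_{\alpha\in\mathbb N^{\mathbb N}}$ of neighborhoods of $0$ with $U_\beta\subset U_\alpha$ for $\alpha\le\beta$.*

*Proof.* A web in the sense of De Wilde [6] is a countable family of sets. Each point lies in a sequence $(C_k)$ of its members for which there are $\lambda_k>0$ such that every selection of $\sum\lambda_kC_k$ converges. By [3, Proposition 1.1], each $U\in\mathcal N$ contains $\lambda_kC_k$ for large $k$. This gives (W).

In the second case, for a finite sequence $s$, let $D_s$ be the intersection of the $U_\beta$ with $\beta$ extending $s$. Then $D_{\alpha|k}\subset U_\alpha$. Suppose $x\notin kD_{\alpha|k}$ for all $k\ge1$, and choose $\beta_k$ extending $\alpha|k$ with $x\notin kU_{\beta_k}$. Then $\beta=\sup_k\beta_k$ is finite and $U_\beta$ does not absorb $x$, which is absurd. So the sets $kD_s$ form the required family. □

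A *vanishing sequence* is a decreasing sequence of closed, non-precompact discs such that each neighborhood of $0$ contains one of them. An *exhaustion* is a sequence of closed discs $N_n$ with $2N_n\subset N_{n+1}$ and $\bigcup N_n=X$. A countable union of precompact sets is called *σ-precompact*.

**2.3. LEMMA.** *Let $X$ satisfy* (W).

(a) *If $X$ is not σ-precompact, it has a vanishing sequence.*

(b) *If $X$ is not metrizable, it has an exhaustion none of whose terms is a neighborhood of $0$.*

*Proof.* We may assume that $\mathcal C$ is stable under finite unions, finite intersections and positive rational multiples.

(a) Some point $x$ lies in no precompact member of $\mathcal C$. Enumerate the members containing $x$, and let $C_j$ be the intersection of the first $j+1$ of them. The closed discs generated by the sets $C_j/(j+1)$ form a vanishing sequence.

(b) The closed discs generated by members of $\mathcal C$ form a countable family. Since $X$ is not metrizable, there is $U\in\mathcal N$ such that none of these discs is both contained in $U$ and a neighborhood of $0$. Let $C_0,C_1,\dots$ be the nonempty members of $\mathcal C$ contained in $\frac12U$. Let $N_n$ be $2^n$ times the closed disc generated by $C_0\cup\dots\cup C_n$. No $N_n$ is a neighborhood of $0$, and $\bigcup N_n=X$ by (W). □

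## 3. Series of Sets and Closed Subgroups

A homomorphism of topological groups is *almost open* if the closure of the image of each neighborhood of $0$ is a neighborhood of $0$. Assertion (c) below is B-completeness of the additive group of $X$ (see [9]).

**3.1. THEOREM.** *Let $X$ be quasibarrelled and satisfy* (W). *The following are equivalent:*

(a) *$X$ has the open mapping property;*

(b) *every closed, uniformly almost open multifunction $X\rightrightarrows\mathbb R$ is open;*

(c) *every continuous, almost open homomorphism of $X$ onto a Hausdorff abelian group is open;*

(d) *$X/\Gamma$ is complete for every closed additive subgroup $\Gamma$;*

(e) *$\mathcal H(X)$ is complete;*

(f) *$X$ is a Fréchet space or the strong dual of a Fréchet–Montel space.*

*In* (d) *and* (e), *"complete" may be replaced by "sequentially complete".*

The proof rests on one construction, which we carry out in three stages. A set is *$\varepsilon$-separated* for a seminorm $p$ if $p(x-x')\ge\varepsilon$ for any two distinct points of it. A set is non-precompact exactly when it contains an infinite 1-separated set for some continuous seminorm.

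**3.2. LEMMA.** *Let $P$ be a disc in a vector space, and let $T$ be a linear map into $\mathbb R^d$ which is bounded on $P$.*

(a) *A linear form which is unbounded on $P$ takes every real value on $P\cap\ker T$.*

(b) *If $P$ contains an infinite 1-separated set for a seminorm $p$, then $P\cap\ker T$ contains an infinite $\frac14$-separated set for $p$.*

*Proof.* Let $R$ be a linear right inverse of $T:\operatorname{span}P\to T(\operatorname{span}P)$. The range of $R$ is finite dimensional, and $P$ contains a neighborhood of $0$ in it.

(a) We have $RT(P)\subset cP$ for some $c>0$, and every linear form is bounded on $RT(P)$. So the given form is unbounded on the points $(x-RTx)/(1+c)$, $x\in P$. These lie in the disc $P\cap\ker T$.

(b) Let $(b_i)$ be a 1-separated sequence in $P$. Passing to a subsequence, we may assume that $r_i=RT(b_i-b_0)$ satisfies $r_i\in P$ and $p(r_i)\le\frac18$ for all $i$. The points $(b_i-b_0-r_i)/3$ are as required. □

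We also use the following standard fact.

(∗) *In a barrelled space, each bounded set lies in some term of any given exhaustion $(N_n)$.*

Otherwise the bounded set contains points $x_n\notin2^nN_n$, and there are $f_n\in N_n^\circ$ with $f_n(x_n)>2^n$. But $(f_n)$ is pointwise bounded, hence equicontinuous, hence bounded on that set.

**3.3. PROPOSITION.** *Let $X$ be barrelled, satisfy* (W), *and be neither metrizable nor σ-precompact. Then $X$ has a closed subspace isomorphic to $Z\times\varphi$, where $Z$ has a vanishing sequence.*

*Proof.* Take a vanishing sequence $(P_n)$ and an exhaustion $(N_n)$ as in Lemma 2.3. For some $n$ we have $P_n\subset N_n$, since otherwise points $x_n\in P_n\setminus N_n$ form a null sequence contradicting (∗). Dropping initial terms, we assume $P_0\subset N_0$.

As $X$ is barrelled, there are points $a_n\notin\operatorname{span}N_n$. By the bipolar theorem, evaluation at $a_n$ is unbounded on $N_n^\circ$. Choose continuous seminorms $p_n$ such that $P_n$ contains an infinite 1-separated set for $p_n$.

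Enumerate $\mathbb N^2$ as $(n_r,k_r)_{r\ge0}$. We choose alternately forms $g_r$ and finite sets $S_r\subset P_0$ as follows.

- The form $g_r\in N_{n_r}^\circ$ vanishes on $S_0\cup\dots\cup S_{r-1}$ and satisfies $g_r(a_{n_r})>k_r$. It exists by Lemma 3.2(a), applied to the disc $N_{n_r}^\circ$, with $T$ the evaluation at the points of that finite subset of $N_0$.
- The set $S_r\subset P_{n_r}\cap\ker g_0\cap\dots\cap\ker g_r$ has $k_r$ points and is $\frac14$-separated for $p_{n_r}$. It exists by Lemma 3.2(b), because the $g_l$ are bounded on $P_0$.

The closed subspace $Z=\bigcap_r\ker g_r$ contains every $S_r$. Thus $(P_n\cap Z)$ is a vanishing sequence in $Z$.

Let $\pi:X\to X/Z$ be the quotient map. The forms $g_r$ show that $\operatorname{cl}\pi(N_n)$ does not absorb $\pi(a_n)$. So the barrelled space $X/Z$ is an increasing union of closed discs, none of which is a neighborhood of $0$. By Saxon's theorem [19], every such barrelled space contains a subspace $\Phi$ isomorphic to $\varphi$. This subspace is complete, hence closed. Any linear section $\Phi\to X$ of $\pi$ is continuous, so the closed subspace $\pi^{-1}(\Phi)$ is isomorphic to $Z\times\varphi$. □

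**3.4. LEMMA.** *Let $Z$ be a sequentially complete locally convex space with a vanishing sequence $(P_n)$. There are a closed subgroup $G$ of $Z$, continuous homomorphisms $\nu_n:G\to\mathbb Z$, and points $b_{n,i}\in G$ $(n,i\in\mathbb N)$ such that*

(a) *$\nu_n(b_{n,i})=i$, and $\nu_m(b_{n,i})=0$ for $m\ne n$;*

(b) *for each neighborhood $U$ of $0$ and all large $n$, one has $b_{n,i}\in2^{-n}U$ for every $i$.*

*Proof.* Suppose first that some $P=P_j$ is bounded. Let $p$ be a continuous seminorm for which $P$ contains an infinite 1-separated set. By Lemma 3.2(b), the common kernel of finitely many continuous forms always contains a point $u\in P$ with $p(u)\ge\frac18$.

We apply Mazur's construction of basic sequences, starting from any such point $u_0$. Given $u_0,\dots,u_k$, choose finitely many forms dominated by $p$ which determine $p$ on their span up to the factor $1+2^{-k}$. Take $u_{k+1}\in P$ in the common kernel, with $p(u_{k+1})\ge\frac18$. Then
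$$p(x)\le(1+2^{-k})\,p(x+\lambda u_{k+1})\qquad(x\in\operatorname{span}\{u_0,\dots,u_k\},\ \lambda\in\mathbb R).$$
Hence there is a constant $C$ such that $|\lambda_k|\le C\,p(\sum_l\lambda_lu_l)$ for all finite sums and all $k$.

Relabel the $u_k$ as $u_{n,i}$ and put $b_{n,i}=4^{-n}u_{n,i}$. These points are linearly independent, and (b) holds. On the group $G_0$ which they generate, set
$$\nu_n\Big(\sum_{m,i}k_{m,i}b_{m,i}\Big)=\sum_i i\,k_{n,i}.$$
This homomorphism vanishes on $G_0\cap\{p<4^{-n}/C\}$. It therefore extends continuously to $G=\operatorname{cl}G_0$.

Suppose now that every $P_n$ is unbounded. Then on each $P_n$ some continuous form is unbounded, while each continuous form is bounded on some $P_n$. Passing to a subsequence, we obtain continuous forms $f_n$ which are unbounded on $P_n$ and bounded on $P_{n+1}$. By Lemma 3.2(a), $f_l$ takes every real value on
$$Q_l=2^{-l-1}P_l\cap\ker f_0\cap\dots\cap\ker f_{l-1}.$$
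Given $n$ and $i$, choose successively $z_l\in Q_l$ for $l\ge n$, so that $f_n(z_n)=i$ and $f_l(z_n+\dots+z_l)=0$ for $l>n$. The series of sets $\sum Q_l$ is a Cauchy series in the sense of [3]. So $b_{n,i}=\sum_{l\ge n}z_l$ exists, and it lies in $2^{-n}P_n$. Take
$$G=\{z\in Z:f_n(z)\in\mathbb Z\text{ for all }n\},\qquad \nu_n=f_n|_G.\qquad\square$$

Let $\mathbb T=\mathbb R/\mathbb Z$, and define $\gamma:\mathbb R\to\mathbb T^{\mathbb N}$ by $\gamma(y)=(y,y,\dots)$ modulo $1$.

**3.5. PROPOSITION.** *Let $X$ be barrelled and sequentially complete, satisfy* (W), *and be neither metrizable nor σ-precompact. There are a closed subgroup $D$ of $X$ and a continuous homomorphism $\chi:D\to\mathbb T^{\mathbb N}$ such that*

(a) *$\chi$ is almost open;*

(b) *$\gamma(y)\notin\chi(D)$ for $y\in\mathbb Q\setminus\mathbb Z$;*

(c) *$X/\ker\chi$ contains a nonconvergent Cauchy sequence $(\xi_m)$ with $2\xi_m=0$.*

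*Proof.* Identify $Z\times\varphi$ with the closed subspace given by Proposition 3.3, and apply Lemma 3.4 to $Z$. Let $(e_n)$ be the usual basis of $\varphi$. Put $D=G\times\varphi$ and
$$\chi\Big(z+\sum_nt_ne_n\Big)=\big(\sqrt2\,\nu_n(z)+t_n\big)_{n\in\mathbb N}\pmod 1 .$$
All but finitely many coordinates of a point of $\chi(D)$ lie in $\sqrt2\,\mathbb Z$ modulo $1$. This proves (b).

Let $U\in\mathcal N$. Choose $n_U$ such that $b_{n,i}\in2^{-n-3}U$ for $n\ge n_U$ and all $i$. Let $n\ge n_U$ and $\theta\in\mathbb T$. Since $\sqrt2\,\mathbb N$ is dense modulo $1$, there are $i$ and $t$ with $\sqrt2\,i+t\equiv\theta$ and $te_n\in2^{-n-3}U$. The point $b_{n,i}+te_n$ lies in $2^{-n-2}U$. Its image has $n$th coordinate $\theta$ and all other coordinates $0$. By addition,
$$\chi(D\cap\tfrac12U)\ \text{ contains every point with finite support contained in }[n_U,\infty). \tag{3}$$
Adding small multiples of the $e_n$ with $n<n_U$, we obtain (a).

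Let $\Gamma=\ker\chi$, $w_m=\frac12(e_0+\dots+e_m)$ and $\xi_m=w_m+\Gamma$. Then $2\xi_m=0$. By (3), $w_{m'}-w_m\in\Gamma+U$ for $m'>m\ge n_U$, so $(\xi_m)$ is Cauchy. If it converged to $x+\Gamma$, then $x$ would lie in the closed subgroup $D$, and $\chi(w_m)$ would tend to $\chi(x)$. But $\chi(w_m)\to\gamma(\frac12)$, contradicting (b). □

*Proof of Theorem 3.1.* Section 1 gives (f)⇒(a)⇔(e), and (a) plainly implies (b) and (c). A Cauchy net in $X/\Gamma$ is a Cauchy net of cosets in $\mathcal H(X)$. If it converges there to $A$, it converges in $X/\Gamma$ to $z+\Gamma$ for any $z\in A$. So (e) implies (d), and the same holds for the sequential versions. Let (d′) be the sequential version of (d). It remains to show that each of (b), (c), (d′) implies (f).

We use a simple observation. Let $H$ be a Hausdorff abelian group, and let $L\neq\{0\}$ be a closed subgroup of its completion $\hat H$ with $L\cap H=\{0\}$. The quotient map $q:\hat H\to\hat H/L$ induces a continuous bijection $H\to q(H)$. This bijection is almost open, because $q(O\cap H)$ is dense in $q(O)$ for every open set $O$. It is not open: a net in $H$ converging to a nonzero point of $L$ has an image converging to $0$. Consequently,

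(∗∗) *if some quotient $H=X/\Gamma$ admits such an $L$, then* (c) *fails.*

Put $\Lambda=\{0\}\cup\{1/k:k\ge2\}$ and $\delta(y)=\operatorname{dist}(y,\Lambda)$.

*Step 1: each of* (b), (c), (d′) *implies that $X$ is sequentially complete.* Suppose a sequence $(x_n)$ in $X$ converges to $\xi\in\hat X\setminus X$. Then (d′) fails with $\Gamma=\{0\}$, and (c) fails by (∗∗) with $L=\mathbb R\xi$.

Let $c:[0,\infty)\to\hat X$ be the continuous path with $c(0)=\xi$ and $c(2^{-n})=x_n$, affine between consecutive points $2^{-n}$ and constant on $[1,\infty)$. The map
$$h(y)=\min(|y|,1)\,c(\delta(y))$$
is uniformly continuous on $\mathbb R$. Its values lie in $X$ except at the points $1/k$, $k\ge 2$. Thus $\{(x,y)\in X\times\mathbb R:x=h(y)\}$ is closed and uniformly almost open, but not open at $(0,0)$. So (b) fails.

From now on $X$ is sequentially complete and quasibarrelled, hence barrelled. If it is metrizable, (f) holds.

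*Step 2: $X$ is σ-precompact.* Then $X$ has an exhaustion by precompact discs $K_n$. By (∗), this is a fundamental sequence of bounded sets, so $X$ is a barrelled (DF)-space. Precompact subsets of (DF)-spaces are metrizable (Pfister [17]). Thus $0$ has a countable base of neighborhoods in $K_n-K_n$, and the uniformity of $K_n$ is metrizable. By sequential completeness, $K_n$ is compact. So $X$ is a Montel (DF)-space, that is, the strong dual of a Fréchet–Montel space.

*Step 3: $X$ is neither metrizable nor σ-precompact.* We show that (b), (c) and (d′) all fail. Take $D$, $\chi$ and $(\xi_m)$ from Proposition 3.5. The sequence $(\xi_m)$ contradicts (d′). Its limit $\xi$ in the completion of $X/\ker\chi$ has order two, so (c) fails by (∗∗) with $L=\{0,\xi\}$.

Give $\mathbb T^{\mathbb N}$ the invariant geodesic metric $d(u,v)=\sum_n2^{-n-1}|u_n-v_n|$, where $|\cdot|$ is the distance to $0$ in $\mathbb T$. The map $\gamma$ is 1-Lipschitz. Put
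$$F=\{(x,y)\in D\times\mathbb R:\ d(\chi(x),\gamma(y))\le\delta(y)\}.$$
This set is closed in $X\times\mathbb R$ and contains $(0,0)$. By Proposition 3.5(b), $F(X)$ contains no point $1/k$ with $k\ge2$. So $F$ is not open.

Given $U\in\mathcal N$, choose $\eta>0$ such that $\operatorname{cl}\chi(D\cap U)$ contains the open ball $B(0,\eta)$. Let $(x,y)\in F$, and let $y'\notin\Lambda$ satisfy $|y'-y|<\eta/2$. Then
$$d(\chi(x),\gamma(y'))\le\delta(y')+2|y'-y|<\delta(y')+\eta .$$
Hence the open balls $B(\chi(x),\eta)$ and $B(\gamma(y'),\delta(y'))$ meet. Their intersection contains $\chi(x')$ for some $x'\in x+(D\cap U)$, and so $y'\in F(x+U)$. Since $\Lambda$ is nowhere dense, $F$ is uniformly almost open. Thus (b) fails. □

**3.6. COROLLARY.** *A quasibarrelled (DF)-space has the open mapping property if and only if it is a Banach space or a Montel space.*

*Proof.* Such a space is a countable union of bounded sets, so it satisfies (W). It remains to recall that a Fréchet (DF)-space is a Banach space. □

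**3.7.** *Examples.* Let $\Omega\subset\mathbb R^n$ be nonempty and open. The spaces $\mathcal S'(\mathbb R^n)$, $\mathcal E'(\Omega)$ and $\varphi$ have all the properties of Theorem 3.1.

The spaces $\mathcal D(\Omega)$, $\mathcal D'(\Omega)$, $\mathcal S\times\mathcal S'$ and $L^2_{\rm comp}(\Omega)$ have none of them. Each is barrelled, webbed and nonmetrizable, and contains an infinite dimensional Fréchet subspace, so it is not σ-compact.

The space $L^2_{\rm comp}(\Omega)$ is the strong dual of a reflexive Fréchet space, hence a Pták space. Thus Pták's theorem on linear maps extends neither to additive homomorphisms nor to real-valued multifunctions. In particular, it cannot be a special case of an open mapping theorem valid for all closed, uniformly almost open relations on the same domains.

## 4. Spaces Which Need Not Be Barrelled

We say that $X$ satisfies (T) if, for every closed disc $N$ which is not a neighborhood of $0$, some countable subset of $X\setminus N$ has $0$ in its closure.

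This holds if $X$ is countably tight. It holds if $X$ is separable, since $X\setminus N$ is open and dense. It also holds if $X$ is quasibarrelled: then $N$ fails to absorb some bounded set, so $X\setminus N$ contains a null sequence.

**4.1. THEOREM.** *Let $X$ satisfy* (W) *and* (T). *Then $X$ has the open mapping property if and only if it is a Fréchet space or has property* (K).

We treat separately the spaces which are σ-precompact and those which are not.

**4.2. PROPOSITION.** *Let $X$ satisfy* (W) *and* (T), *and be neither metrizable nor σ-precompact. Then $\mathcal H(X)$ is not sequentially complete.*

*Proof.* Take $(P_n)$ and $(N_n)$ from Lemma 2.3. Choose countable sets $Q_n\subset X\setminus N_n$ with $0\in\operatorname{cl}Q_n$. For each finite sequence $s$ of natural numbers we construct $x_s\in X$ and $W_s\in\mathcal N$, and we write $C_s=x_s+\operatorname{cl}W_s$. We start with $x_\emptyset=0$ and $W_\emptyset=X$.

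Let $s$ have length $|s|=n$. The disc $P_n\cap W_s$ contains some $P_j$, so it is not precompact. Hence there are points $b_i\in2^{-n-2}(P_n\cap W_s)$ and $V\in\mathcal N$ such that
$$4V\subset W_s,\qquad b_i-b_k\notin6V\quad(i\ne k).$$
Enumerate $Q_n\cap V$ as $(q_i)$. Since $q_i\notin N_n$, at least one of the points $x_s+b_i\pm q_i$ lies outside $N_n$. Call it $x_{(s,i)}$. Choose $W_{(s,i)}$ with closure in $V$ and with $C_{(s,i)}\cap N_n=\emptyset$. Then
$$C_{(s,i)}\subset x_s+b_i+2V\subset C_s,$$
and each translate of $V$ meets at most one of the sets $C_{(s,i)}$.

By induction, the family $(C_s)_{|s|=n}$ is locally finite, so its union $E_n$ is closed. The sets $E_n$ decrease, and $E_{n+1}\cap N_n=\emptyset$. Therefore the nonempty closed sets
$$A_n=\operatorname{cl}\{x_s:|s|\ge n\}\subset E_n$$
decrease and have empty intersection. In particular, they do not converge in $\mathcal H(X)$.

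Let $U\in\mathcal N$ and choose $n$ with $P_n\subset U$. If $|s|=m\ge n$, one of the points $q_i$ used at $s$ lies in $2^{-m-2}U$. For this $i$ we have $x_{(s,i)}-x_s\in2^{-m-1}U$. Iterating, we get $x_s\in A_l+U$ for every $l$. So $A_n\subset A_l+2U$ for every $l$, and $(A_n)$ is a Cauchy sequence. □

The next lemma is an elementary relative of Bang's plank theorem [2].

**4.3. LEMMA.** *Let $U$ be a disc, let $x\in X$, and let $J$ be a finite set of positive integers. For $j\in J$ let $q_j$ be a seminorm with $\sup_{x+U}q_j>a_j>0$. Then some $z\in x+U$ satisfies $q_j(z)>32^{-j}a_j$ for all $j\in J$.*

*Proof.* If $\sup_Uq_j\le a_j/4$, then $q_j>a_j/2$ on all of $x+U$, and we may discard $j$. For the remaining indices choose $u_j\in U$ with $q_j(u_j)>a_j/4$. Consider
$$z=x+\sum_j2^{-j}t_ju_j,\qquad t_j\in[0,1].$$
When the other variables are fixed, the set of $t_j$ with $q_j(z)\le32^{-j}a_j$ has diameter at most $8\cdot16^{-j}$. By Fubini's theorem, the excluded parameters have measure at most $\sum_{j\ge1}8\cdot16^{-j}<1$. □

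**4.4. PROPOSITION.** *A σ-precompact space with the open mapping property has* (K).

*Proof.* As $\mathcal H(X)$ is complete, so is $X$. Thus $X$ has an exhaustion by compact discs $K_n$. Suppose there are $V_n\in\mathcal N$ such that each $U\in\mathcal N$ lies in only finitely many of the sets $K_n+V_n$. Let $p_n$ be the gauge of $K_n+V_n$. For each $U$ we have $\sup_Up_n\ge1$ for all large $n$. Also $p_n\le2^{m-n}$ on $K_m$ for $n\ge m$.

For $j\ge1$ choose $n_j\ge6j^2$ with $p_{n_j}\ne0$, and put
$$q_j=p_{n_j},\qquad \varepsilon_j=32^{-j},\qquad c_j=\varepsilon_j^{\,j}.$$
Then $q_j(z)/c_j\to0$ for every $z\in X$. Say that $(x,U)\in X\times\mathcal N$ has *order* $k\ge0$ if
$$q_j>c_j/2\ \text{ on }x+2U\quad(1\le j\le k),\qquad \sup_{x+U}q_j>\varepsilon_j^{\,k}\quad(j>k).$$
The pair $(0,X)$ has order $0$.

Let $(x,U)$ have order $k$ and let $W\in\mathcal N$. Choose $U'\in\mathcal N$, contained in $W\cap\frac12U$, on which $q_{k+1}<c_{k+1}/4$. Next choose $M>k$ such that $\sup_{U'}q_j\ge1$ for $j>M$. Lemma 4.3 gives $z\in x+U$ with $q_j(z)>\varepsilon_j^{\,k+1}$ for $k<j\le M$. Then:

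- $z+2U'\subset x+2U$;
- $q_{k+1}>c_{k+1}/2$ on $z+2U'$;
- $\sup_{z+U'}q_j\ge\sup_{U'}q_j\ge1$ for $j>M$, by the symmetry of $U'$.

Hence $(z,U')$ has order $k+1$.

It follows that the sets $x+2U$, where $(x,U)$ has some order, form a shrinking family. Every member $B$ satisfies $\sup_Bq_j>c_j/2$ for all $j$. A limit $z$ would therefore satisfy $q_j(z)\ge c_j/2$ for all $j$, which is impossible. This contradicts Proposition 1.1. □

*Proof of Theorem 4.1.* Sufficiency is Proposition 1.3. Conversely, if $X$ has the open mapping property, then $\mathcal H(X)$ and $X$ are complete. By Proposition 4.2, $X$ is metrizable or σ-precompact. In the first case it is a Fréchet space, and in the second it has (K) by Proposition 4.4. □

**4.5. COROLLARY.** *Let $E$ be a separable Banach space. Its dual, with the Mackey topology $\tau(E^*,E)$, has the open mapping property if and only if $E$ is reflexive or has the Schur property.*

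*Proof.* This dual is separable and is a countable union of bounded sets, so Theorem 4.1 applies. It is a Fréchet space exactly when the Mackey topology is the norm topology, that is, when $E$ is reflexive.

If it has (K), Baire's theorem for the norm shows that the dual unit ball is Mackey compact. By Grothendieck's precompactness lemma, the weakly compact subsets of $E$ are then norm compact, which is the Schur property. Conversely, under the Schur property the Mackey topology is that of compact convergence, which has (K). □

**4.6.** *Remarks.* (a) Condition (T) cannot be omitted from Theorem 4.1. Let $I$ be a set of cardinality greater than $\mathfrak c$. Give $X=\ell^2(I)$ the seminorms $x\mapsto\|x|_J\|$, where $J\subset I$ and $|J|\le\mathfrak c$. This space satisfies (W) and is neither metrizable nor σ-compact.

Suppose a shrinking family in $X$ has no limit. Each $x$ then has a basic neighborhood, depending only on a set $J_x$ of at most $\mathfrak c$ coordinates, which contains no member. Vectors have countable support, and $|\ell^2(J)|\le\mathfrak c$ when $|J|\le\mathfrak c$. So the union of a suitable increasing $\omega_1$-chain is a set $J$, with $|J|\le\mathfrak c$, such that $J_x\subset J$ for all $x\in\ell^2(J)$. The projections of the members to the Hilbert space $\ell^2(J)$ form a shrinking family, which has a limit $z$. The neighborhood chosen at $z$ then contains a member, a contradiction. Thus $X$ has the open mapping property.

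(b) We do not know whether (W) can be omitted from the equivalence of (a) and (f) in Theorem 3.1.
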